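# Certified Data Removal without Convexity: A Sharp Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex generalized linear models with $n/p\to\gamma$, deleting one observation barely moves the estimator, and two Newton steps followed by a small noise reproduce retraining. We study smooth non-convex losses with a ridge penalty and Gaussian features. The outcome is governed by one number $\Lambda$, the replicon parameter of a system of three scalar equations.

If $\Lambda<1$ at the non-degenerate minimizer of the associated scalar problem, two perturbed Newton steps remain certified and accurate. If $\Lambda>1$ at every solution, deleting a single observation moves the empirical risk minimizer by order $\sqrt p$, the order of its own norm, with probability bounded away from zero. Then no small correction of the trained model is certified or accurate, and fine-tuning needs at least order $p$ steps. For $p\ge n$, this failure occurs for every non-convex loss in our class once the penalty is small. In one model we compute the threshold in closed form.

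## 1 Introduction

A model owner who receives a deletion request would rather repair the model than train it again. The usual repairs are small corrections: a Newton step, an influence-function update, or some fine-tuning on the remaining data. Zou et al. (2025) initiated the analysis of such corrections when the dimension $p$ is proportional to the sample size $n$. For convex losses, they proved that two perturbed Newton steps are a certified and accurate substitute for retraining.

Convexity guarantees that the retrained model lies near the trained one. The models that motivate unlearning are not convex, and a recent survey lists the high-dimensional non-convex case as open (Maleki et al., 2026). This leads to the question:

> **When can a non-convex high-dimensional model forget an observation through a small correction?**

We address it for ridge-regularized generalized linear models. The contributions are as follows.

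1. In the *stable phase* ($\Lambda<1$), two Newton steps suffice, although the objective need not be convex.
2. In the *unstable phase* ($\Lambda>1$):
   - (a) the objective has points at distance of order $\sqrt p$ whose values are within $O(1)$ of the minimum, which is the contribution of one observation;
   - (b) one deletion moves the minimizer by order $\sqrt p$ with constant probability, and some request of bounded size does so with probability close to one;
   - (c) no algorithm that stays near the trained model can be certified, whatever it stores or computes.
3. We show that weakly regularized, overparameterized models are unstable, and we locate the transition exactly in an example.

## 2 Our framework

### 2.1 Approximate machine unlearning

Let $\mathcal D=\{(y_i,x_i)\}_{i\le n}$, and let $\mathcal M\subset[n]$ be a deletion request. Training on $\mathcal D$ gives $\hat\beta$. Training on the retained data $\mathcal D_{\backslash\mathcal M}$ gives $\hat\beta_{\backslash\mathcal M}$. An unlearning algorithm returns a random vector $\theta_{\mathcal M}$, and we allow it to use all of $\mathcal D$. Both criteria below are from Zou et al. (2025).

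**Definition 2.1 (Certifiability).** Let the reference law $R_{\mathcal M}$ be the law of the algorithm's output on $\mathcal D_{\backslash\mathcal M}$ with an empty request. The algorithm is $(\phi,\epsilon)$-PAR for $m$ deletions if, with probability at least $1-\phi$ over $\mathcal D$,
$$e^{-\epsilon}R_{\mathcal M}(S)\le \mathbb P(\theta_{\mathcal M}\in S\mid\mathcal D)\le e^{\epsilon}R_{\mathcal M}(S)$$
for all $|\mathcal M|\le m$ and all Borel sets $S$.

**Definition 2.2 (Accuracy).** For a fresh observation $(y_0,x_0)$, the generalization error divergence is
$$\mathrm{GED}=\mathbb E\big(|\ell(y_0,x_0^\top\theta_{\mathcal M})-\ell(y_0,x_0^\top\hat\beta_{\backslash\mathcal M})|\ \big|\ \mathcal D\big).$$

### 2.2 Regularized ERM in the proportional regime

The observations are i.i.d. with $x_i\sim\mathcal N(0,I_p/p)$. Let $e$ be the unit vector in the direction of the signal and put $s_i=\sqrt p\,x_i^\top e$. The conditional law of $y_i\in\mathbb R$ given $x_i$ is a fixed kernel that depends only on $s_i$. For fixed $\lambda>0$, define
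$$L_{\backslash\mathcal M}(\beta)=\sum_{i\notin\mathcal M}\ell(y_i,x_i^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad L=L_{\backslash\emptyset},\qquad L^*=\min L .$$
The estimators $\hat\beta$ and $\hat\beta_{\backslash\mathcal M}$ are global minimizers, with ties broken lexicographically. All limits are taken as $n,p\to\infty$ with $n/p\to\gamma\in(0,\infty)$.

### 2.3 The Newton method and local algorithms

Let $\tilde\beta^{(t)}_{\backslash\mathcal M}$ be the result of $t$ Newton steps on $L_{\backslash\mathcal M}$ started at $\hat\beta$. The *perturbed Newton estimator* with scale $r$ is $\tilde\beta^{(t)}_{\backslash\mathcal M}+b$, where $b$ has density proportional to $e^{-\epsilon\|b\|/r}$. Thus $\mathbb E\|b\|=pr/\epsilon$.

**Definition 2.3.** An algorithm is *$\eta$-local* if $\mathbb P(\|\theta_{\{1\}}-\hat\beta\|>\eta\sqrt p)\to0$.

This is a weak restriction. It allows a single deletion to change test predictions by $\eta$ in root mean square.

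### 2.4 Notations

Primes on $\ell(y,z)$ denote derivatives in $z$. The design matrix is $X$. The pair $(s,y)$ has the law of $(s_1,y_1)$, and $g,g'$ are standard normal variables independent of it and of each other. Constants $c,C>0$ do not depend on $n,p$ and may change between lines. The Moreau envelope is
$$M_\tau(y,h)=\min_u\Big\{\ell(y,u)+\frac{(u-h)^2}{2\tau}\Big\},$$
and $\mathrm{prox}_\tau(y,h)$ is the smallest minimizer. The set of minimizers is monotone in $h$, so it is a singleton for all but countably many $h$.

## 3 Our contributions

### 3.1 Main assumptions

**Assumption A1 (Smoothness).** For $y$ in the support of the response and $z\in\mathbb R$, the functions $\ell\ge0$, $\ell'$ and $\ell''$ are jointly continuous. Moreover $\ell(y,0)$, $|\ell'|$, $|\ell''|$ and $|\ell'''|$ are at most $B$.

We write $\kappa=\max(0,-\inf\ell'')$ and $\kappa_+=\sup\ell''$.

**Assumption A2 (Noise).** $\mathbb P(\ell'(y,\mu s)\ne0)>0$ for every $\mu\in\mathbb R$.

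**Assumption A3 (Separation).** If $H\neq H'$ are linear combinations of $s,g,g'$ and $\tau>0$, then $\mathbb P(\ell(y,H')<M_\tau(y,H))>0$.

Assumption A3 says that, of two different predictors, each is preferred by some observations.

**Example 3.1 (Classification).** Let $y=\pm1$, with both labels possible at every $s$. Let $\ell(y,z)=f(yz)$ satisfy A1 with $f'<0$. This covers the sigmoid loss $f(u)=1/(1+e^u)$ and a single tanh neuron with squared error. Since $M_\tau(y,H)\ge f(yH+\tau B)$, the event $y(H'-H)>\tau B$ gives A3.

**Example 3.2 (Robust regression).** Let $y$ have a positive density given $s$, and let $\ell(y,z)=1-e^{-(y-z)^2/2}$. Responses close to $H'$ give A3.

Assumption A2 is immediate in both examples.

### 3.2 Main theorems and their implications

For $\vartheta=(\mu,\rho,\chi)\in\mathbb R\times(0,\infty)^2$, set
$$H=\mu s+\rho g,\qquad U=\mathrm{prox}_\chi(y,H),\qquad a=\ell'(y,U),\qquad D=\ell''(y,U).$$
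Then $U=H-\chi a$. The replica-symmetric equations are
$$\gamma\chi^2\,\mathbb Ea^2=\rho^2,\qquad \gamma\,\mathbb E[as]=-\lambda\mu,\qquad \gamma\,\mathbb E[a(U-\mu s)]=-\lambda\rho^2. \tag{1}$$
The replicon parameter of a solution is
$$\Lambda=\gamma\,\mathbb E\Big(\frac{\chi D}{1+\chi D}\Big)^2\quad\text{if }\chi\kappa\le1,\qquad \Lambda=\infty\quad\text{if }\chi\kappa>1 .$$
We also use the scalar potential
$$\Phi(\mu,\rho)=\sup_{\tau>0}\Big\{\gamma\,\mathbb EM_\tau(y,\mu s+\rho g)-\frac{\rho^2}{2\tau}\Big\}+\frac\lambda2(\mu^2+\rho^2).$$

The model is **stable** if (1) has a solution with $\Lambda<1$ and $\chi\kappa<1$ such that, for some $c_\Phi>0$,
$$\Phi(\mu',\rho')\ge\Phi(\mu,\rho)+c_\Phi\{(\mu'-\mu)^2+(\rho'-\rho)^2\}\quad\text{for all }\mu'\in\mathbb R,\ \rho'\ge0. \tag{2}$$
It is **unstable** if every solution of (1) has $\Lambda>1$. When (1) has a single solution and that solution satisfies (2), only the boundary cases $\Lambda=1$ and $\chi\kappa=1$ can be left undecided.

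**Theorem 3.1 (Stable phase).** Assume A1 and stability. There are $c,C>0$ such that the following hold with probability tending to one.

1. For all $|\mathcal M|\le cn$, the minimizer of $L_{\backslash\mathcal M}$ is unique and $\|\hat\beta_{\backslash\mathcal M}-\hat\beta\|\le C\sqrt{|\mathcal M|}$. Gradient descent from $\hat\beta$ with step $1/C$ converges to it at rate $(1-c)^t$.
2. If $m^3\log n=o(n)$, then for all $|\mathcal M|\le m$ and $t\ge1$,
$$\|\tilde\beta^{(t)}_{\backslash\mathcal M}-\hat\beta_{\backslash\mathcal M}\|\le r_t:=\Big(\frac{Cm^3\log n}{n}\Big)^{2^{t-2}}.$$

In the setting of part 2, the perturbed Newton estimator with scale $r_t$ is $(o(1),\epsilon)$-PAR, and on the same event $\mathrm{GED}\le B(1+p/\epsilon)r_t/\sqrt p$. For $t=2$ and fixed $\epsilon$, this bound tends to zero when $m^3\log n=o(\sqrt n)$.

The next theorem is the central result.

**Theorem 3.2 (Unstable phase).** Assume A1–A3 and instability.

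1. There is $c>0$ such that, for all large $n$,
$$\mathbb P\big(\|\hat\beta-\hat\beta_{\backslash\{1\}}\|\ge c\sqrt p\big)\ge c .$$
2. For every $\alpha>0$ there are $m\in\mathbb N$ and $c>0$ such that, for all large $n$,
$$\mathbb P\Big(\max_{|\mathcal M|\le m}\|\hat\beta-\hat\beta_{\backslash\mathcal M}\|\ge c\sqrt p\Big)\ge1-\alpha .$$

The effect is not confined to a few outliers. By part 1 and exchangeability, with probability at least $c/2$ there are at least $cn/2$ observations each of which causes such a jump when deleted alone.

**Theorem 3.3 (No local unlearning).** Assume A1–A3 and instability. There are $\eta,c>0$ such that every $\eta$-local algorithm has the following properties for all large $n$.

1. It is not $(c,\epsilon)$-PAR for one deletion, for any fixed $\epsilon$. This remains true if $R_{\{1\}}$ is replaced by any law that depends only on the retained data, and if a fixed additive slack $\delta<1/2$ is allowed.
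2. For the request $\{1\}$, $\mathbb P(\mathrm{GED}\ge c)\ge c$.

In particular, fix $\alpha>0$ and consider any iteration from $\theta_0=\hat\beta$ that satisfies
$$L_{\backslash\{1\}}(\theta_{t+1})\le L_{\backslash\{1\}}(\theta_t)-\alpha\|\theta_{t+1}-\theta_t\|^2 .$$
If it runs for $o(p)$ steps and then adds noise of norm $o_P(\sqrt p)$, both conclusions apply to it.

The last statement covers gradient descent and sufficiently damped Newton methods. The number of fine-tuning steps needed to forget one observation therefore jumps from $O(\log p)$ to at least order $p$.

**Corollary 3.4.** Assume A1–A3 and $\kappa>0$. The model is unstable whenever
$$\frac\lambda\kappa+\frac{\gamma\kappa_+}{\kappa+\kappa_+}<1 .$$

For $\gamma\le1$ this holds for all small $\lambda$, however mild the non-convexity and whatever the signal strength. For the sigmoid loss it reads $\lambda<(1-\gamma/2)/(6\sqrt3)$.

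**Remark (Scope).** As in Zou et al. (2025), the learner is the global minimizer. Theorem 3.3 does not concern other learners, such as noisy or early-stopped training. It also does not exclude methods that travel a distance of order $\sqrt p$, such as retraining or an undamped Newton iteration that happens to make such a move. It shows that a successful method must travel that far. The constants in Theorem 3.2 are not explicit and may be small.

### 3.3 Why one observation can move the estimator

Theorem 3.2 rests on a property of the landscape.

**Proposition 3.5 (Valleys at bounded height).** Assume A1, A2 and instability. For every $\alpha>0$ there are $C,\eta>0$ such that, along every sequence with $n/p\to\gamma$,
$$\liminf\ \mathbb P\big(\operatorname{diam}\{\beta:L(\beta)\le L^*+C\}\ge\eta\sqrt p\big)\ge1-\alpha .$$

To see why, suppose these sublevel sets had diameter $o(\sqrt p)$. Project onto a random subspace of fixed dimension, and let $J(t)$ be the least excess objective among vectors with projection $t$.

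The subspace can be viewed as the span of a few new observations. This makes $J$ rotation invariant about the projection of $\hat\beta$. It can also be viewed as a few columns of the design. This makes $J$ rotation invariant about the origin, up to a linear term. A function with both symmetries is quadratic, and a quadratic $J$ forces $\hat\beta$ to follow the law described by (1). A first-moment bound shows that no local minimum follows that law when $\Lambda>1$.

This argument never expands around the Hessian, so it needs no control of the landscape inside a valley. Once a second valley exists at bounded height, a bounded number of observations can reverse the order of the two. Exchangeability then reduces that number to one.

## 4 Related work

### 4.1 Summary of existing results

Certified removal by a Newton step goes back to Guo et al. (2020) and Sekhari et al. (2021). In the proportional regime, Zou et al. (2025) proved the two-step guarantee, and Pandey et al. (2025) showed that one step suffices under a Gaussian notion of certification. Both assume a convex loss. Shang et al. (2026) analyze long sequences of requests.

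Certificates for non-convex models have been obtained from damped Newton updates (Zhang et al., 2024), noisy training (Chien et al., 2024) and noisy fine-tuning (Koloskova et al., 2025). These are sufficient conditions. They do not determine when the retrained minimizer can be reached by a small correction.

### 4.2 Detailed comparison with work on non-convex landscapes

The condition $\Lambda<1$ is that of de Almeida and Thouless (1978). Bouten (1994) observed that a gap in the distribution of fitted values violates it. Vilucchio et al. (2025) proved that the replica formula gives the minimum value under this condition, by matching Gordon's bound with approximate message passing. They leave the unstable case aside. The first step in our proof of Theorem 3.1 is their argument. Proving local convexity by a conditional Gaussian comparison follows an idea of Celentano (2024).

Kac–Rice bounds for empirical risks were developed by Maillard et al. (2020), Asgari et al. (2025) and Montanari and Saeed (2026). Lemma A.3 is a variant of these bounds, and the last of these papers has a variational formula for the determinant of the kind in Lemma A.2. Montanari and Zhou (2026) study algorithms in the regime of broken replica symmetry.

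For Gaussian fields and spin glasses, multiple valleys are known at heights that are small relative to the optimum (Chatterjee, 2014; Ding et al., 2015; Auffinger and Chen, 2018). Such heights are too large to be reversed by one observation. Bounded gaps are known for the pure spherical model (Subag and Zeitouni, 2017).

Removing rows and removing columns are the two classical cavity steps; see El Karoui et al. (2013) for the convex case. The new ingredients here are the two-symmetry argument behind Proposition 3.5 and the passage from valleys to a single deletion.

### 4.3 Literature on approximate leave-one-out

Newton approximations to leave-one-out fits are accurate for convex problems (Rahnama Rad and Maleki, 2020). Using the replica method and simulations, Obuchi and Sakata (2019) linked their breakdown under non-convex penalties to replica symmetry breaking. Basu et al. (2021) and Bae et al. (2022) found empirically that influence functions can disagree with retraining in neural networks. Theorem 3.2 proves a disagreement of this kind throughout the unstable phase of our model.

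## 5 An exactly solvable example

Consider fitting random angles: $y$ is uniform on $[0,2\pi]$ and independent of $x$, and $\ell(y,z)=1-\cos(y-z)$. Assumptions A1–A3 hold as in Example 3.2, and $\kappa=1$.

**Proposition 5.1.** This model is stable for $\lambda>\lambda_c$ and unstable for $\lambda<\lambda_c$, where
$$\lambda_c=\frac{1+\gamma}{\sqrt{1+2\gamma}} .$$

*Proof.* The angle $H-y$ is uniform and independent of $(s,g)$, and $a$ is a function of it. Hence $\mathbb E[as]=\mathbb E[ag]=0$. So (1) has exactly one solution: $\mu=0$, $\chi=1/\lambda$, with $\rho$ given by the first equation.

If $\lambda<1$, then $\Lambda=\infty$. If $\lambda\ge1$, the angle $U-y$ has density $(1+\chi\cos u)/2\pi$, so
$$\Lambda=\frac\gamma{2\pi}\int_0^{2\pi}\frac{\chi^2\cos^2u}{1+\chi\cos u}\,du=\gamma\Big(\frac{\lambda}{\sqrt{\lambda^2-1}}-1\Big).$$
This decreases in $\lambda$ and equals one at $\lambda_c>1$.

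It remains to check (2) for $\lambda>1$. The function $t\mapsto\gamma\mathbb EM_{1/(\lambda+t)}$ does not depend on $(\mu',\rho')$. It is smooth near $0$, with derivative $\rho^2/2$ there. Thus, for all small $|t|$,
$$\Phi(\mu',\rho')-\Phi(0,\rho)\ge\frac\lambda2\mu'^2+\frac t2(\rho^2-\rho'^2)-Ct^2 .$$
Optimizing over such $t$ gives (2). ∎

The threshold is not the boundary of convexity. The limiting spectrum of $X^\top\mathrm{diag}(\cos y_i)X$ is symmetric, with second moment $\gamma/2$ and fourth moment $\gamma^2/2+3\gamma/8$. Hence $\nabla^2L(0)$ is indefinite with probability tending to one when $\lambda^2<\gamma+3/4$. For $\gamma=1$ this range extends past $\lambda_c^2=4/3$.

## Appendix A: Detailed proofs

Section A.2 bounds the probability that a local minimum follows the law given by (1). Section A.3 combines this bound with the two symmetries to prove Proposition 3.5. Section A.4 turns valleys into jumps. Section A.5 uses the same bound to treat the stable phase.

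### A.1 Preliminaries

Put $K=\sqrt\gamma+3$. Then $\|X\|\le K$ with probability tending to one, and on this event $\nabla L$ is $C$-Lipschitz. Since $L(0)\le nB$ and $\ell\ge0$, all minimizers and near-minimizers considered below have norm at most $C\sqrt p$. On such a ball, $L/p$ is a Lipschitz function of $\beta/\sqrt p$.

Write $\beta=\mu\sqrt p\,e+w$ with $w\perp e$ and $\|w\|=\rho\sqrt p$. The *slice* $\mathcal S(\mu,\rho)$ is the sphere of vectors with these two parameters. Let $Z$ be the restriction of $X$ to $e^\perp$. It is independent of $(s_i,y_i)_{i\le n}$.

For $\rho>0$, the *types* at $\beta$ are the triples $(s_i,y_i,\zeta_i)$ with $\zeta=Zw/\rho$. Their empirical law is $\nu(\beta)$. Let $\nu_\vartheta$ be the law of $(s,y,(U-\mu s)/\rho)$. It is continuous in $\vartheta$, because the proximal point is almost surely unique.

We metrize weak convergence by $d(\nu,\nu')=\sum_j2^{-j}|\int\varphi_j\,d(\nu-\nu')|$. Here $(\varphi_j)$ is a convergence-determining family of 1-Lipschitz functions bounded by one. When $\rho$ is bounded below, moving $\beta$ by $o(\sqrt p)$ changes $\nu(\beta)$ by $o(1)$. Finally, put $\mathbf a(\beta)=(\ell'(y_i,x_i^\top\beta))_{i\le n}$.

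**Lemma A.1.**

1. Under A1 and A2, $\|\hat w\|\ge c\sqrt p$ and $\|\mathbf a(\hat\beta)\|\ge c\sqrt p$ with probability tending to one.
2. Under A1 and A3, for all $\tau,R,\eta>0$ there is $\delta>0$ such that
$$\mathbb P\big(\ell(y_0,x_0^\top\beta')\le M_\tau(y_0,x_0^\top\beta)-\delta\big)\ge\delta$$
whenever $\|\beta\|,\|\beta'\|\le R\sqrt p$ and $\|\beta-\beta'\|\ge\eta\sqrt p$.

*Proof.* The gradient of $L$ in $w$ at $\mu\sqrt p\,e$ is $Z^\top(\ell'(y_i,\mu s_i))_i$. Its squared norm divided by $p$ converges to $\gamma\mathbb E\ell'(y,\mu s)^2>0$. By Lipschitz continuity, the convergence is uniform over bounded $\mu$. One gradient step therefore gives $L^*\le L(\hat\mu\sqrt p\,e)-cp$, which forces $\|\hat w\|\ge c\sqrt p$. The bound on $\mathbf a$ follows from $\lambda\hat w=-Z^\top\mathbf a(\hat\beta)$.

For part 2, the expectation of $\min\{1,(M_\tau(y,H)-\ell(y,H'))_+\}$ is positive and continuous on a compact set of coefficients. It is therefore at least some $2\delta>0$, which gives the claim. ∎

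### A.2 Local minima with the replica-symmetric law

Fix a solution $\vartheta$ of (1). For $0<\tau\le\chi$ define
$$\psi(\tau)=\gamma\,\mathbb E\log(1+\tau D)+\lambda\tau-\log\tau-1,\qquad \Sigma=\min_{0<\tau\le\chi}\psi(\tau)-\psi(\chi)\le0 .$$
Then $\psi'(\tau)=\lambda+\gamma\mathbb E[D/(1+\tau D)]-1/\tau$. Let $\sigma_D$ be the spectral law in Lemma B.4.

**Lemma A.2.**

1. $\psi'(\chi)\ge0$. The inequality is strict if $\chi\kappa>1$, and is an equality if $\chi\kappa<1$.
2. $\gamma\,\mathrm{KL}(\nu_\vartheta\,\|\,\mathrm{Law}(s,y,g))=\psi(\chi)+\log\chi+\tfrac12$. In particular, $\psi(\chi)$ is finite.
3. If $\Lambda>1$, then $\Sigma<0$.
4. $\sigma_D$ is supported on $[0,\infty)$, and $\int\log(x+\eta)\,\sigma_D(dx)\to\min_{(0,\chi]}\psi$ as $\eta\downarrow0$.

*Proof.* (1) The proximal map is nondecreasing and is a right inverse of $u\mapsto u+\chi\ell'(y,u)$. So $1+\chi D>0$ almost surely, and the map has derivative $1/(1+\chi D)$ almost everywhere. Gaussian integration by parts gives
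$$\mathbb E[gU]\ge\rho\,\mathbb E\frac1{1+\chi D}.$$
Equality holds if $\chi\kappa<1$, since the map is then Lipschitz.

If $\chi\kappa>1$, then for a set of $y$ of positive probability, $1+\chi\ell''(y,\cdot)<0$ on an interval. The proximal map omits this interval and hence jumps, so the inequality is strict.

The first and third equations of (1) give $1/\chi-\lambda=\gamma\mathbb E[ag]/\rho$. Substituting $\chi\mathbb E[ag]=\rho-\mathbb E[gU]$ proves part 1.

(2) By change of variables, the log-likelihood ratio of the two laws at $(s,y,U)$ is
$$\log(1+\chi D)-\frac{2\chi a(U-\mu s)+\chi^2a^2}{2\rho^2}.$$
Take expectations and use (1).

(3) If $\psi'(\chi)>0$, the claim is clear. Otherwise $\chi\kappa\le1$ and $\psi'(\chi)=0$. As $\tau\uparrow\chi$, we have $\tau^2\psi''(\tau)\to1-\Lambda<0$. Hence $\psi'>0$ just to the left of $\chi$.

(4) As a function of $v=1/\tau$, the derivative is $\psi'=\lambda+\gamma\mathbb E[D-D^2/(v+D)]-v$. This is concave and tends to $-\infty$ as $v\to\infty$. By part 1, $\psi'$ has a smallest zero $\tau_*\le\chi$. Concavity gives $\psi''>0$ on $(0,\tau_*)$ and $\psi'\ge0$ on $[\tau_*,\chi]$. Thus $\tau_*$ minimizes $\psi$.

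The inverse $\tau(z)$ of $\psi':(0,\tau_*)\to(-\infty,0)$ extends analytically near each $z<0$, and it maps the upper half plane locally into itself. By uniqueness in Lemma B.4, it is the Stieltjes transform of $\sigma_D$. It is real on $(-\infty,0)$, so $\sigma_D$ has no mass there. For $z<0$,
$$\int\log(x-z)\,\sigma_D(dx)=\psi(\tau(z))-z\tau(z),$$
because both sides have derivative $-\tau(z)$ and equal $\log(-z)+o(1)$ as $z\to-\infty$. Let $z\uparrow0$. ∎

*Proof of Corollary 3.4.* A solution with $\chi\kappa\le1$ would satisfy
$$\chi\psi'(\chi)\le\frac\lambda\kappa+\frac{\gamma\kappa_+}{\kappa+\kappa_+}-1<0,$$
contrary to Lemma A.2. So every solution has $\Lambda=\infty$. ∎

For $\beta$ in a slice, let $A(\beta)$ be the restriction of $Z$ to $w^\perp$, followed by the projection $P^\perp_{\mathbf a}$ onto $\mathbf a(\beta)^\perp$. This is an $n\times(p-2)$ matrix, defined up to an orthogonal transformation on the right. At a critical point of $L$ on the slice, the projection has no effect.

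Given a slice and an array of types $\mathcal T$, let $\mathbb P_{\mathcal T}$ be the law of $P_{\mathbf a}^\perp\tilde Z$, where $\tilde Z$ has i.i.d. $\mathcal N(0,1/p)$ entries. Call $(\mu',\rho',\mathcal T)$ *$\delta$-close* to $\vartheta$ if:

- $|\mu'-\mu|+|\rho'-\rho|<\delta$;
- the empirical law of $\mathcal T$ is at distance less than $\delta$ from $\nu_\vartheta$;
- $\sum_i(s_i^2+\zeta_i^2)<3K^2p$.

**Lemma A.3.** For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $n$, uniformly in $(\mu',\rho')$. Let $\mathcal B$ be a Borel set of pairs $(\mathcal T,A)$ that is open in $(\zeta,A)$ and invariant under right orthogonal transformations. Suppose that on $\mathcal B$ the triple $(\mu',\rho',\mathcal T)$ is $\delta$-close to $\vartheta$ and $\|A\|<K+1$. Then
$$\mathbb P\big(\text{some local minimum of }L\text{ on }\mathcal S(\mu',\rho')\text{ has }(\mathcal T,A)\in\mathcal B\big)\le e^{p(\Sigma+\varepsilon)}\sup_{\mathcal T}\mathbb P_{\mathcal T}(\mathcal B)+e^{-p}.$$

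*Proof.* On the slice, define
$$\mathcal H(\beta)=-\frac{\mathbf a^\top Zw}{\|w\|^2}I+A^\top\mathrm{diag}(\ell''(y_i,x_i^\top\beta))A,\qquad V(\beta)=\det(\eta I+\mathcal H(\beta)_+).$$
Here $\eta>0$ and $\mathcal H_+$ is the positive part of $\mathcal H$. At a local minimum, $\mathcal H\succeq0$ is the Riemannian Hessian.

In normal coordinates $v$ at such a point, the gradient is $\mathcal Hv+o(\|v\|)$. For small $r$ it has norm at most $r$ on the ellipsoid $\|(\mathcal H+\eta I)v\|\le r$. This ellipsoid has volume $\mathrm{vol}(B_r)/V$, where $B_r\subset\mathbb R^{p-2}$ is the ball of radius $r$. So on the event in question,
$$\liminf_{r\downarrow0}\frac1{\mathrm{vol}(B_r)}\int_{\mathcal S(\mu',\rho')}\mathbf 1\{\|\mathrm{grad}\,L\|\le r\}\,V\,\mathbf 1_{\mathcal B}\ge1 .$$

At a fixed $\beta$, the types are i.i.d. copies of $(s,y,g)$. Given the types, the gradient is $\mathcal N(0,\|\mathbf a\|^2I/p)$ and is independent of $A\sim\mathbb P_{\mathcal T}$. By Fatou's lemma and Fubini's theorem, the probability is at most
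$$\mathrm{vol}(\mathcal S(\mu',\rho'))\ \mathbb E\big[(2\pi\|\mathbf a\|^2/p)^{-(p-2)/2}\,V\,\mathbf 1_{\mathcal B}\big]. \tag{3}$$

In what follows, $o(1)$ vanishes as $n\to\infty$ and then $\delta\to0$. The volume in (3) is $(2\pi \mathrm e\rho^2+o(1))^{p/2}$. On $\mathcal B$ we have $\|\mathbf a\|^2/p=\rho^2/\chi^2+o(1)$. These two factors contribute $\exp\{p(\log\chi+\frac12+o(1))\}$.

By Sanov's theorem and Lemma A.2(2), the types are $\delta$-close with probability at most $\exp\{-p(\psi(\chi)+\log\chi+\frac12-o(1))\}$.

For such types, the scalar term of $\mathcal H$ is $\lambda+o(1)$, by (1) and the bound on second moments. The projection $P^\perp_{\mathbf a}$ changes $\mathcal H$ by rank at most two. By Lemma B.4, $p^{-1}\log V$ therefore approaches $\int\log(x+\eta)\,d\sigma_D$ in $\mathbb P_{\mathcal T}$-probability, uniformly over these types.

On $\{\|A\|<K+1\}$, $\log V$ is a $(C/\eta)$-Lipschitz function of the standard Gaussian matrix $\sqrt p\tilde Z$. By concentration of a Lipschitz extension, an excess of $\varepsilon p/3$ has probability at most $e^{-cp^2}$. All factors in (3) are at most $C^p$ on $\mathcal B$, so this event contributes at most $e^{-p}$.

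Now choose $\eta$ small by Lemma A.2(4), and then $\delta$ small. The exponents add up to at most $\Sigma+\varepsilon$. ∎

### A.3 Proof of Proposition 3.5

By a diagonal argument, it suffices to take arbitrary $C_n\to\infty$ and $\eta_n\to0$ and to prove that
$$\mathcal G_n=\big\{\operatorname{diam}\{L\le L^*+C_n\}\le\eta_n\sqrt p\big\}$$
has probability tending to zero. Below, $o_P(1)$ denotes a term whose product with $\mathbf 1_{\mathcal G_n}$ tends to zero in probability. We never condition on $\mathcal G_n$ alone.

Fix $k\ge2$ and draw $k$ new observations, with design $X_+$. Put $Z_+=X_+(I-ee^\top)$ and $Q=(Z_+Z_+^\top)^{-1/2}Z_+$. Then $Q$ has orthonormal rows, is independent of $\mathcal D$, and satisfies $Qe=0$ and $Z_+=(I_k+o_P(1))Q$. Define
$$J(t)=\min\{L(\beta)-L^*:Q\beta=t\},\qquad h=Q\hat\beta .$$
A nonnegative function with a Lipschitz gradient has a Lipschitz square root. Hence $\sqrt J$ is $C$-Lipschitz, and $J(h)=0$. Also $h=Z_+\hat w+o_P(1)$, and $Z_+\hat w\sim\mathcal N(0,\hat\rho^2I_k)$ given $\mathcal D$.

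**Step 1: symmetry about $h$.** For fixed $R$, we claim that uniformly in $t,t'$,
$$J(t')\le J(t)+o_P(1)\quad\text{if }J(t)\le R\text{ and }\|t'-h\|\le\min(\|t-h\|,R). \tag{4}$$

For fixed $E$, let $S_E=\{w-\hat w:L(\beta)\le L^*+E\}$. On $\mathcal G_n$ this set lies in the ball of radius $\eta_n\sqrt p$. Apply Lemma B.1 to it, conditionally on $\mathcal D$.

If $J(t)\le E$, then $t-h\in QS_E$, so the width satisfies $W(S_E)\ge\min(\|t-h\|,R)-o_P(1)$. Consequently $t'-h$ is within $o_P(1)$ of $QS_E$, and $J(t')\le E+o_P(1)$. Letting $E$ range over a fine finite grid proves (4).

**Step 2: symmetry about the origin.** Let $\beta^\circ$ minimize $L$ subject to $Q\beta=0$, and put $G=XQ^\top$. Condition on $Q$, the responses and $X(I-Q^\top Q)$. This fixes $\beta^\circ$, while $G$ still has i.i.d. $\mathcal N(0,1/p)$ entries. Thus
$$\xi:=G^\top\mathbf a(\beta^\circ)\sim\mathcal N(0,\|\mathbf a(\beta^\circ)\|^2I_k/p).$$
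We claim that, uniformly in $t,t'$,
$$J(t)-\xi^\top t=J(t')-\xi^\top t'+o_P(1)\quad\text{if }\|t\|=\|t'\|\le R. \tag{5}$$

For $v\in\mathbb R^n$ define
$$\Upsilon(v)=\min_{\substack{Q\beta=0\\ \|\beta-\beta^\circ\|\le\eta_n\sqrt p}}\Big\{\sum_i\ell(y_i,x_i^\top\beta+v_i)+\frac\lambda2\|\beta\|^2\Big\}-\mathbf a(\beta^\circ)^\top v .$$
Both $J(0)$ and $J(t)$ are $O_P(1)$. So, on $\mathcal G_n$ and outside an event of vanishing probability, their minimizers are within $\eta_n\sqrt p$ of each other. In that case
$$J(t)=\Upsilon(Gt)+\xi^\top t+\frac\lambda2\|t\|^2-L^* .$$

When $\|X(I-Q^\top Q)\|\le K$, we have $\|\nabla\Upsilon(v)\|\le B(K\eta_n\sqrt p+\|v\|)$ almost everywhere. Since $Gt\sim\mathcal N(0,\|t\|^2I_n/p)$, the Gaussian Poincaré inequality bounds the conditional variance of $\Upsilon(Gt)$ by $O(\eta_n^2+1/p)$. Its conditional mean depends only on $\|t\|$. This proves (5) for each pair, and equicontinuity gives uniformity.

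**Step 3: $J$ is quadratic.** On $\mathcal G_n$ we have $\|\mathbf a(\beta^\circ)-\mathbf a(\hat\beta)\|=o_P(\sqrt p)$. By Lemma A.1, $\|h\|$ and $\|\xi\|$ are therefore bounded above and below in probability. Set
$$\omega=-\frac{\xi^\top h}{\|h\|^2},\qquad \xi_\perp=\xi+\omega h,\qquad N(t)=J(t)-\frac\omega2\|t-h\|^2 .$$
Up to $o_P(1)$ on bounded sets, (4) says that $N$ is constant on spheres about $h$. Likewise, (5) says that $N(t)-\xi_\perp^\top t$ is constant on spheres about $0$. The points $\pm\xi_\perp$ are equidistant from $h$ and from $0$, so $\xi_\perp=o_P(1)$. Hence $N$ is nearly constant on both families of spheres.

Any point at distance $r$ from $h$ can be carried to $h$ along such spheres.

- If $r>2\|h\|$, move about $h$ to $h-rh/\|h\|$, and then about $0$ to the opposite point. The distance to $h$ is now $r-2\|h\|$.
- If $r\le2\|h\|$, the sphere of radius $r$ about $h$ meets the sphere of radius $\|h\|$ about $0$. Move to a common point, and then to $h$.

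The number of moves is bounded in probability, and $N(h)=0$. So $N=o_P(1)$ on bounded sets. Since $|\omega|=\|\xi\|/\|h\|+o_P(1)$ and $J\ge0$, we obtain
$$J(t)=\frac{\|t-h\|^2}{2\chi_k}+o_P(1),\qquad \chi_k=\frac{\|h\|}{\|\xi\|}, \tag{6}$$
uniformly on bounded sets.

Let $\hat\chi=\|\hat w\|/\|\mathbf a(\hat\beta)\|$. The Gaussian laws of $h$ and $\xi$ show that $\chi_k-\hat\chi\to0$ in probability on $\mathcal G_n$, as $n\to\infty$ and then $k\to\infty$. By Lemma A.1, $\hat\vartheta=(\hat\mu,\hat\rho,\hat\chi)$ lies in a fixed compact set $\mathcal K\subset\mathbb R\times(0,\infty)^2$ with probability tending to one.

**Step 4: the law of the types.** Let $\beta^+$ be the minimizer for all $n+k$ observations. For the new observations, put $H_i=x_i^\top\hat\beta$ and $u_i=x_i^\top\beta^+$. Then
$$L(\beta^+)-L^*\le\sum_{\rm new}\ell(y_i,H_i)=O_P(1).$$
Hence $\|\beta^+-\hat\beta\|=o_P(\sqrt p)$. By (4) and (6), $Q\beta^+$ is bounded in probability on $\mathcal G_n$.

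If $\beta$ is within $o(\sqrt p)$ of $\hat\beta$ and $Q\beta=t$ is bounded, its new predictions are $H_i+(t-h)_i+o_P(1)$. Comparing $\beta^+$ with the minimizers that define $J$, and using (6), gives
$$\sum_{\rm new}\Big\{\ell(y_i,u_i)+\frac{(u_i-H_i)^2}{2\chi_k}-M_{\chi_k}(y_i,H_i)\Big\}=o_P(1).$$
Each summand is nonnegative, so $|u_i-H_i|\le2B\chi_k+o_P(1)$. In the iterated limit, all the $u_i$ therefore solve the proximal problem with parameter $\hat\chi$ up to a vanishing error.

For fixed $\varepsilon$, consider the probability that some $\alpha$-approximate minimizer of the proximal problem is $\varepsilon$-far from $U$. It tends to zero with $\alpha$, uniformly on $\mathcal K$, by compactness and almost sure uniqueness of $U$. Given $\mathcal D$, the new triples $(s_i,y_i,H_i)$ are i.i.d. copies of $(s,y,\hat\mu s+\hat\rho g)$. So the empirical law of the $k$ new types at $\beta^+$ approaches $\nu_{\hat\vartheta}$.

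By exchangeability, these $k$ types are a uniform sample from all $n+k$ types at $\beta^+$. The empirical law of the latter is $o_P(1)$-close to $\nu(\hat\beta)$. Letting $k\to\infty$ gives
$$d(\nu(\hat\beta),\nu_{\hat\vartheta})=o_P(1). \tag{7}$$

**Step 5: conclusion.** The triple $\hat\vartheta$ satisfies (1) exactly when expectations are replaced by averages under $\nu(\hat\beta)$ and $\gamma$ by $n/p$. Indeed, the first equation defines $\hat\chi$, and the other two are $e^\top\nabla L(\hat\beta)=0$ and $\hat w^\top\nabla L(\hat\beta)=0$. By (7) and the bound on second moments, $\hat\vartheta$ is within $o_P(1)$ of the compact set of solutions of (1) in $\mathcal K$. If that set is empty, $\mathbb P(\mathcal G_n)\to0$ follows at once.

Otherwise, round $(\hat\mu,\hat\rho)$ to the grid $p^{-1}\mathbb Z^2$. The corresponding slice passes within $2/\sqrt p$ of $\hat\beta$, so its minimum is $L^*+o(1)$. On $\mathcal G_n$, its minimizer is within $\eta_n\sqrt p$ of $\hat\beta$ and also satisfies (7).

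Every solution has $\Sigma<0$ by Lemma A.2. Apply Lemma A.3 to each with $\varepsilon=|\Sigma|/2$, and pass to a finite subcover of the solutions in $\mathcal K$. There are $O(p^2)$ relevant slices. Hence $\mathbb P(\mathcal G_n)\le Cp^2e^{-cp}+o(1)$. ∎

### A.4 Proofs of Theorems 3.2 and 3.3

**Lemma A.4.** Assume A1–A3 and instability. For all $\alpha,R>0$ there are $m\in\mathbb N$ and $\eta,c>0$ with the following property. Let a $\sigma$-field $\mathcal F$ contain a sample of size $N$, where $N/p\to\gamma$. Let $\bar\beta$ be $\mathcal F$-measurable with $\|\bar\beta\|\le R\sqrt p$. Let $\beta^+$ be the minimizer after adding $m$ observations independent of $\mathcal F$. Then for large $N$, with probability at least $1-\alpha$,
$$\mathbb P\big(\|\beta^+-\bar\beta\|>\eta\sqrt p\ \big|\ \mathcal F\big)\ge c .$$

*Proof.* Let $L$ be the objective of the $N$ observations, and put
$$S_k=\{\beta-\bar\beta:\ \|\beta-\bar\beta\|\le\eta\sqrt p,\ L(\beta)\le L^*+c_0k\}.$$
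We set $W(\emptyset)=0$.

**Step 1: a small ball cannot fit new data too well.** We find constants $c_0,c_1,C_W$ such that, for each $k$ and all $\eta$ small enough in terms of $k$,
$$\mathbb P\big(W(S_k)>C_W\sqrt k\big)\le4e^{-c_1k}+o(1). \tag{8}$$

Call $\ell(y,z)-\inf\ell(y,\cdot)$ the excess loss. It is at least $\ell'(y,z)^2/(2B)$. Add $k$ auxiliary observations and refit. By Lemma A.1, exchangeability and Hoeffding's inequality for sampling without replacement, there are $c_0,c_1>0$ such that the total excess loss of these $k$ observations is at least $5c_0k$, except with probability $e^{-c_1k}+o(1)$.

By Dini's theorem, we can choose $C_W$ such that for all $\|\beta\|\le R\sqrt p$,
$$\mathbb E\Big[\min_{|d|\le C_W}\ell(y_0,x_0^\top\beta+d)-\inf\ell(y_0,\cdot)\Big]\le c_0 .$$
By Markov's inequality, with conditional probability at least $1/2$, some shift in $[-C_W,C_W]^k$ of the predictions of $\bar\beta$ has total excess loss at most $2c_0k$.

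Suppose $W(S_k)>C_W\sqrt k$. By Lemma B.1, with conditional probability at least $3/4$, every such shift is realized by an element of $S_k$ up to an error of $c_0\sqrt k/B$. On both events, compare the refitted minimizer with that element. The minimizer has total excess loss at most $c_0k+2c_0k+c_0k$ on the auxiliary observations. This has conditional probability at least $1/4$, which proves (8).

**Step 2: choice of constants.** By Proposition 3.5, there are $C_0,\eta_0$ such that with probability at least $1-\alpha/2$ some $\mathcal F$-measurable $\beta'$ satisfies
$$L(\beta')\le L^*+C_0,\qquad \|\beta'-\bar\beta\|\ge\eta_0\sqrt p .$$
We choose the remaining constants in this order.

- Take $k_0$ with $\sum_{k\ge k_0}4e^{-c_1k}<\alpha/4$. Put $\tau=(C_W+1)^2/(2c_0)$ and $C_1=c_0(k_0+1)$.
- Take $\delta$ from Lemma A.1(2) for $\tau$ and $\eta_0$, and an integer $m>(C_0+C_1)/\delta$.
- Take $k_1\ge k_0$ such that $C_0+\sum_{\rm new}\ell(y_i,x_i^\top\beta')\le c_0k_1$ fails with conditional probability at most $\delta^m/4$.
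- Take $\eta$ so small that (8) holds for all $k\le k_1$, and that Lemma B.1 holds for $m$ rows with $\varepsilon=\delta^m/(4k_1)$.

With probability at least $1-\alpha$, the vector $\beta'$ exists and $W(S_k)\le C_W\sqrt k$ for $k_0\le k\le k_1$. Work on this $\mathcal F$-measurable event.

**Step 3: new observations that favor $\beta'$.** Let $X_+$ be the new design. With conditional probability at least $\delta^m/2$, all of the following hold:

- every new observation has $\ell(y_i,x_i^\top\beta')\le M_\tau(y_i,x_i^\top\bar\beta)-\delta$;
- $C_0+\sum_{\rm new}\ell(y_i,x_i^\top\beta')\le c_0k_1$;
- $\|X_+v\|\le(C_W+1)\sqrt k$ for all $v\in S_k$ and $k_0\le k\le k_1$.

Suppose that in addition $\|\beta^+-\bar\beta\|\le\eta\sqrt p$, and let $E=L(\beta^+)-L^*$. Optimality of $\beta^+$ gives
$$E+\sum_{\rm new}\ell(y_i,x_i^\top\beta^+)\le C_0+\sum_{\rm new}\ell(y_i,x_i^\top\beta'). \tag{9}$$
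In particular $E\le c_0k_1$. Taking $k=\max(k_0,\lceil E/c_0\rceil)$ yields $\|X_+(\beta^+-\bar\beta)\|^2\le2\tau(E+C_1)$. The left side of (9) is then at least
$$\sum_{\rm new}M_\tau(y_i,x_i^\top\bar\beta)-C_1\ \ge\ \sum_{\rm new}\ell(y_i,x_i^\top\beta')+m\delta-C_1 .$$
This contradicts (9) and the choice of $m$. ∎

*Proof of Theorem 3.2.* (1) Apply Lemma A.4 with $\alpha=1/2$ and $N=n-m$. Let $\bar\beta$ be the minimizer for the $N$ observations together with $m$ further independent ones, which we include in $\mathcal F$. Then two samples of size $n$ that differ in $m$ observations have minimizers more than $\eta\sqrt p$ apart with probability at least $c/2$.

Exchange these observations one at a time. By symmetry, if $\mathcal D'$ is $\mathcal D$ with its first observation redrawn, then
$$\mathbb P\big(\|\hat\beta(\mathcal D)-\hat\beta(\mathcal D')\|\ge c_2\sqrt p\big)\ge c_2,\qquad c_2=\min\Big(\frac\eta m,\frac c{2m}\Big). \tag{10}$$
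Both samples have the same $\hat\beta_{\backslash\{1\}}$. The triangle inequality gives part 1 with constant $c_2/2$.

(2) Apply the lemma with $\alpha/4$. Reveal the last $Im$ observations in $I$ consecutive blocks of size $m$, each time taking $\bar\beta$ to be the current minimizer. Call a block good if the conditional probability of a move larger than $\eta\sqrt p$ is at least $c$.

By Markov's inequality, at least $I/2$ blocks are good with probability at least $1-\alpha/2$. By successive conditioning, the probability that this happens and no block produces such a move is at most $(1-c)^{I/2}$. Choose $I$ to make this at most $\alpha/2$.

With probability at least $1-\alpha$, two of the minimizers are then $\eta\sqrt p$ apart, so one of them is $\eta\sqrt p/2$ away from $\hat\beta$. Each equals $\hat\beta_{\backslash\mathcal M}$ for some $|\mathcal M|\le Im$. ∎

*Proof of Theorem 3.3.* Take $\eta=c_2/4$ and $c\le c_2/3$.

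(1) Let $S$ and $S'$ be the balls of radius $\eta\sqrt p$ about $\hat\beta(\mathcal D)$ and $\hat\beta(\mathcal D')$. By locality, $\mathbb P(\theta_{\{1\}}\notin S\mid\mathcal D)\to0$ in probability, and likewise for $\mathcal D'$ and $S'$.

Suppose the algorithm is certified. By (10), with probability at least $c_2-2c-o(1)>0$, the balls are disjoint, both conditional probabilities are $o(1)$, and the certificate holds for both samples. The two samples share one reference law $R$. Hence
$$1\le R(S^c)+R(S'^c)\le2\delta+e^\epsilon o(1),$$
a contradiction.

(2) With probability at least $c_2/2-o(1)$, we have $\|\hat\beta-\hat\beta_{\backslash\{1\}}\|\ge2\eta\sqrt p$ and $\mathbb P(\theta_{\{1\}}\in S\mid\mathcal D)\ge1/2$. Every point of $S$ is then at least $\eta\sqrt p$ from $\hat\beta_{\backslash\{1\}}$. Since $M_\tau\le\ell$, Lemma A.1(2) bounds GED below by a constant.

For the last statement, note that
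$$L_{\backslash\{1\}}(\hat\beta)-\min L_{\backslash\{1\}}\le\ell(y_1,x_1^\top\hat\beta_{\backslash\{1\}})=O_P(1).$$
Summing the descent inequality and applying Cauchy–Schwarz gives $\|\theta_T-\hat\beta\|^2=O_P(T/\alpha)$. So the method is $\eta$-local when $T=o(p)$. ∎

### A.5 Proof of Theorem 3.1

Let $\vartheta$ be the stable solution. Put
$$f=U-H=-\chi a,\qquad \sigma=1/\chi-\kappa>0,\qquad \mathcal E=\gamma\,\mathbb E\ell(y,U).$$
Since $\gamma\mathbb Ef^2=\rho^2$, we have $\gamma\mathbb EM_\tau(y,H)-\rho^2/(2\tau)\le\mathcal E$, with equality at $\tau=\chi$. Thus $\Phi(\mu,\rho)=\mathcal E+\lambda(\mu^2+\rho^2)/2$.

Let $f_q$ be $f$ with $g$ replaced by $qg+\sqrt{1-q^2}\,g'$, and set $F(q)=\gamma\mathbb E[ff_q]/\rho^2$. The Hermite expansion gives $F(q)=\sum_j\alpha_jq^j$ with $\alpha_j\ge0$, $\sum\alpha_j=1$ and $\sum j\alpha_j=\Lambda$. Therefore
$$0\le1-F(q)\le\Lambda(1-q)\qquad\text{for }-1\le q\le1. \tag{11}$$

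**Step 1: the minimum on the slice.** Lemma B.2, the law of large numbers, (2) and a finite net give
$$L(\beta)/p\ge\Phi(\mu,\rho)+c_\Phi\{(\mu'-\mu)^2+(\rho'-\rho)^2\}-o_P(1), \tag{12}$$
uniformly over $\beta\in\mathcal S(\mu',\rho')$ with $\|\beta\|\le C\sqrt p$.

Run the iteration of Lemma B.5 with the function $f$. By (11), its correlations $q_t$ tend to one, as in Bolthausen (2014). Since $Zw^{t+1}=g^{t+1}+f(g^t)$, the value $L(\mu\sqrt p\,e+w^t)/p$ approaches $\Phi(\mu,\rho)$ as $n\to\infty$ and then $t\to\infty$. So the minimizer $\beta^\circ$ of $L$ on $\mathcal S(\mu,\rho)$ satisfies $L(\beta^\circ)/p\to\Phi(\mu,\rho)$.

Let $\varphi(s,y,\zeta)$ be bounded and Lipschitz, or equal to $\zeta^2$. Apply Lemma B.2 to $\ell+t\varphi$ with $\tau=\chi$ and small $|t|$. The proximal objective is $\sigma$-strongly convex, so the perturbed envelope has mean at least $\mathbb EM_\chi+t\int\varphi\,d\nu_\vartheta-Ct^2$. This gives
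$$t\int\varphi\,d\nu(\beta^\circ)\ge t\int\varphi\,d\nu_\vartheta-Ct^2-o_P(1).$$
Using both signs of $t$, we conclude that $\nu(\beta^\circ)\to\nu_\vartheta$ in probability, together with the second moments of $s$ and $\zeta$.

**Step 2: a lower bound around $\beta^\circ$.** Let $\Theta(s,y,\zeta;z)$ be continuous, and define
$$\bar\Theta(s,y,\zeta;z)=\min_\Delta\Big\{\Theta(s,y,\zeta;z+\Delta)+\frac{\Delta^2}{2\tau}\Big\}.$$
Suppose $\bar\Theta$ is continuous, grows at most quadratically in $(s,\zeta,z)$, and is locally Lipschitz in $z$ with a constant of at most linear growth. We claim that for fixed $r\ge0$, with the types taken at $\beta^\circ$,
$$\min_{\substack{v\perp e,\,w^\circ\\ \|v\|=r\sqrt p}}\frac1p\sum_i\Theta(s_i,y_i,\zeta_i;x_i^\top v)\ \ge\ \gamma\,\mathbb E\bar\Theta(s,y,\zeta;rg')-\frac{r^2}{2\tau}-o_P(1). \tag{13}$$
Here $\zeta=g+f/\rho$.

At $\beta^\circ$ we have $Xv=Av$. Fix $\varepsilon>0$, and restrict the types to a small open neighborhood of $\nu_\vartheta$ that also controls second moments. Under $\mathbb P_{\mathcal T}$, Lemma B.2 reduces a violation of (13) by more than $\varepsilon$ to a deviation of order $p$ in $\sum_i\bar\Theta(s_i,y_i,\zeta_i;rg_i')$ or in a chi-square variable.

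This sum is $C\sqrt n$-Lipschitz on $\{\|g'\|\le2\sqrt n\}$. So the violation has probability at most $e^{-c'p}$, with $c'$ unchanged if the neighborhood shrinks. A strict violation is an open condition, and $\Sigma\le0$. Lemma A.3 with tolerance $c'/2$, together with Step 1, proves (13).

Finally, $\mathbf a(\beta^\circ)^\top Xv=0$ for these $v$. We may therefore add any constant multiple of $fz$ to $\Theta$ without changing the left side of (13).

**Step 3: $\beta^\circ$ is isolated.** A point of the slice can be written as $\mu\sqrt p\,e+qw^\circ+v$, with $r=\rho\sqrt{1-q^2}$. Use (13) with $\tau=\chi$ and
$$\Theta=\ell(y,\mu s+q\rho\zeta+z)+(q/\chi+t)fz .$$
Put $H_q=\mu s+q\rho g+rg'$ and $d=qf+\Delta$. Apart from a mean-zero multiple of $fg'$, the expression to be minimized is
$$\ell(y,H_q+d)+\frac{d^2}{2\chi}-\frac{q^2f^2}{2\chi}+tf(d-qf).$$
Its first two terms are at least $M_\chi(y,H_q)+\sigma(d-f_q)^2/2$. Hence the limit on the right side of (13) is at least
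$$\mathcal E+t\rho^2(F(q)-q)-\frac{t^2\rho^2}{2\sigma}.$$
Take $t=\sigma(F(q)-q)$. By (11), the bound is at least $\mathcal E+\sigma\rho^2(1-\Lambda)^2(1-q)^2/2$.

A finite net makes this uniform in $q$. Nearby slices are handled by Lipschitz continuity, and the others by (12). Thus for each $\eta>0$ there is $c_\eta>0$ such that, with probability tending to one,
$$L(\beta)\ge L(\beta^\circ)+c_\eta p\quad\text{if }\|\beta-\beta^\circ\|\ge\eta\sqrt p/4\text{ and }\|\beta\|\le C\sqrt p. \tag{14}$$

**Step 4: curvature.** Let $D_i=\ell''(y_i,x_i^\top\beta^\circ)$. We show that there are $\delta,R,c_3>0$ such that, with probability tending to one, every $u$ with $\|u\|=\sqrt p$ satisfies
$$\lambda+\frac1p\sum_i\min\big\{(D_i-\delta)(x_i^\top u)^2,\ R-\kappa(x_i^\top u)^2\big\}\ge2c_3. \tag{15}$$

Write $u=v_0\sqrt p\,e+v_1w^\circ/\rho+v$ with $v_0^2+v_1^2+r^2=1$, and put $Y=v_0s+v_1\zeta$. Apply (13) with $\chi<\tau$, $\tau(\kappa+\delta)<1$ and
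$$2\Theta=\min\{(D-\delta)(Y+z)^2,\ R-\kappa(Y+z)^2\}+2\omega fz .$$
Here $\omega$ is a linear function of $(v_0,v_1)$, chosen below. As $\delta\downarrow0$ and $R\uparrow\infty$, the resulting lower bound for the left side of (15) increases to
$$r^2\psi'(\tau)+\mathcal Q_\tau,\qquad \mathcal Q_\tau=\lambda(v_0^2+v_1^2)+\gamma\,\mathbb E\min_\Delta\Big\{D(Y+\Delta)^2+2\omega f\Delta+\frac{\Delta^2}\tau\Big\}.$$
The convergence is uniform in $(v_0,v_1,r)$ by Dini's theorem.

The function $\psi$ extends smoothly past $\chi$, with $\psi'(\chi)=0$ and $\chi^2\psi''(\chi)=1-\Lambda>0$. So $\psi'(\tau)>0$ for $\tau$ slightly above $\chi$. By continuity in $\tau$ and a finite net, (15) follows once $\mathcal Q_\chi$ is positive definite.

At $\tau=\chi$ the minimizer is $\Delta_*=-(DY+\omega f)/(D+1/\chi)$. Choose $\omega$ so that $\mathbb E[f\Delta_*]=0$. Put $\mu_t=\mu+tv_0$, $\rho_t=\rho+tv_1$ and
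$$d_t=(\rho_t^2-t^2\gamma\mathbb E\Delta_*^2)^{1/2}f/\rho+t\Delta_* .$$
Then $\gamma\mathbb Ed_t^2=\rho_t^2$, and therefore
$$\Phi(\mu_t,\rho_t)\le\gamma\,\mathbb E\ell(y,\mu_ts+\rho_tg+d_t)+\frac\lambda2(\mu_t^2+\rho_t^2),$$
with equality at $t=0$. The second argument of $\ell$ equals
$$U+t(Y+\Delta_*)-t^2\frac{\gamma\mathbb E\Delta_*^2}{2\rho^2}f+O(t^3).$$
Since $\gamma\mathbb E[af]=-\rho^2/\chi$, the coefficient of $t^2$ in the upper bound is $\mathcal Q_\chi/2$. By (2), the linear term vanishes and $\mathcal Q_\chi\ge2c_\Phi(v_0^2+v_1^2)$. This proves (15).

**Step 5: part 1.** Let $\|\beta-\beta^\circ\|\le\eta\sqrt p$. At most $(BK\eta/\delta)^2p$ indices have $|\ell''(y_i,x_i^\top\beta)-D_i|>\delta$. These indices and the deleted ones enter the Hessian with weight at least $-\kappa$. By (15),
$$\nabla^2L_{\backslash\mathcal M}(\beta)\succeq\Big(2c_3-R\Big[\Big(\frac{BK\eta}{\delta}\Big)^2+\frac{|\mathcal M|}p\Big]\Big)I\succeq c_3I$$
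for small $\eta$ and $|\mathcal M|\le cn$.

On $\{\|\beta\|\le C\sqrt p\}$ we have $0\le L-L_{\backslash\mathcal M}\le C\sqrt{|\mathcal M|p}$. After decreasing $c$, (14) places all global minimizers of $L_{\backslash\mathcal M}$ within $\eta\sqrt p/4$ of $\beta^\circ$. So the minimizer is unique. Moreover, $L_{\backslash\mathcal M}$ is smooth and strongly convex on the ball of radius $\eta\sqrt p/2$ about it, and this ball contains $\hat\beta$.

The vector $v=-\nabla L_{\backslash\mathcal M}(\hat\beta)=X_{\mathcal M}^\top\mathbf a_{\mathcal M}(\hat\beta)$ has norm at most $KB\sqrt{|\mathcal M|}$. Part 1 follows.

**Step 6: part 2.** From here we follow the argument of Zou et al. (2025). The matrix $G_0=\nabla^2L_{\backslash\mathcal M}(\hat\beta_{\backslash\mathcal M})$ and the retained rows are independent of $X_{\mathcal M}$. Apply a chi-square bound to each pair $(\mathcal M,j)$ with $j\notin\mathcal M$, on the event $\|G_0^{-1}x_j\|\le K/c_3$, which depends only on the retained data. A union bound gives $\|X_{\mathcal M}G_0^{-1}x_j\|\le C\sqrt{m\log n/n}$ for all pairs, with probability tending to one. Hence
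$$\|X_{\backslash\mathcal M}G_0^{-1}v\|_\infty\le Cm\sqrt{\log n/n}.$$

Let $G_1$ be the Hessian of $L_{\backslash\mathcal M}$ at $\hat\beta$, and let $G_2$ be its average over the segment from $\hat\beta$ to $\hat\beta_{\backslash\mathcal M}$. Then $\tilde\beta^{(1)}_{\backslash\mathcal M}-\hat\beta=G_1^{-1}v$ and $\hat\beta_{\backslash\mathcal M}-\hat\beta=G_2^{-1}v$.

For $j=1,2$ we have $G_j-G_0=X_{\backslash\mathcal M}^\top\mathrm{diag}(d_j)X_{\backslash\mathcal M}$ with $\|d_j\|\le C\sqrt m$. Thus
$$\|(G_j^{-1}-G_0^{-1})v\|\le\frac K{c_3}\|d_j\|\,\|X_{\backslash\mathcal M}G_0^{-1}v\|_\infty\le C\sqrt{m^3\log n/n}.$$
This is the bound for $t=1$. The Hessian is $BK^3$-Lipschitz, so each further Newton step squares the error up to a constant factor. This gives $r_t$.

The reference law is that of $\hat\beta_{\backslash\mathcal M}+b$, and the log-density of $b$ is $(\epsilon/r_t)$-Lipschitz. This proves PAR. Finally, $\mathrm{GED}\le B(r_t+\mathbb E\|b\|)/\sqrt p$. ∎

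## Appendix B: Technical lemmas

For a compact set $S\subset\mathbb R^d$, define its width by $W(S)=\mathbb E\max_{v\in S}z^\top v$, where $z\sim\mathcal N(0,I_d/p)$. The first lemma is a form of the Dvoretzky–Milman theorem that needs no convex hull.

**Lemma B.1.** For all $k,R,\varepsilon$ there is $\eta>0$ with the following property. Let $S\ne\emptyset$ be a compact subset of $\{\|v\|\le\eta\sqrt p\}$, and let $Z$ be a $k\times d$ matrix with i.i.d. $\mathcal N(0,1/p)$ entries. With probability at least $1-\varepsilon$:

- every point of $ZS$ has norm at most $W(S)+\varepsilon$;
- every point of norm at most $\min(W(S),R)$ is within $\varepsilon$ of $ZS$.

*Proof.* Chevet's inequality gives $\mathbb E\max_S\|Zv\|\le W(S)+\eta\sqrt k$, and the variance is at most $\eta^2$. This proves the first claim.

Fix a target $ru$ with $\|u\|=1$ and $0\le r\le\min(W(S),R)$. Take a finite subset of $S$ of width at least $W(S)-\eta$, and remove its points one at a time. Each removal lowers the width by at most $2\eta$, and a singleton has width zero. So some finite $S'\subset S$ has $|W(S')-r|\le2\eta$.

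Let $v$ maximize $u^\top Zv$ over $S'$. The maximum has mean $W(S')$ and variance at most $\eta^2$. The matrix $(I-uu^\top)Z$ is independent of $v$. Hence $\mathbb E\|Zv-ru\|^2\le(k+5)\eta^2$. A union bound over an $\varepsilon/2$-net of at most $(1+4R/\varepsilon)^k$ targets finishes the proof. ∎

**Lemma B.2.** Let $\Theta_i$ be continuous, and let $\bar\Theta_i(z)=\inf_\Delta\{\Theta_i(z+\Delta)+\Delta^2/(2\tau)\}$. Let $A$ be either an $n\times(p-1)$ matrix with i.i.d. $\mathcal N(0,1/p)$ entries, or a matrix with law $\mathbb P_{\mathcal T}$. Then
$$\mathbb P\Big(\min_{\|v\|=r\sqrt p}\sum_i\Theta_i((Av)_i)\le t\Big)\le2\,\mathbb P\Big(\sum_i\bar\Theta_i(rg_i)\le t+\frac{r^2\|h\|^2}{2\tau}\Big),$$
where $g\in\mathbb R^n$ and $h\in\mathbb R^{p-1}$ are independent standard Gaussian vectors.

*Proof.* In the first case, let $T=\{u:\sum_i\Theta_i(u_i)\le t,\ \|u\|\le R\}$. Apply Lemma B.3 to $\min_{v,\,u\in T}\max_{\|b\|=1}b^\top(Av-u)$. It shows that some $Av$ lies in $T$ with probability at most $2\mathbb P(\mathrm{dist}(rg,T)\le r\|h\|)$. The latter event implies the one in the statement. Let $R\to\infty$.

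In the second case, take a matrix $A'$ of the first kind and restrict it to the hyperplane orthogonal to $A'^\top\mathbf a$. Since $P_{\mathbf a}^\perp A'$ is independent of $A'^\top\mathbf a$, the restriction has law $\mathbb P_{\mathcal T}$. Restricting can only increase the minimum. ∎

### B.1 Adopted lemmas

**Lemma B.3** (Gordon, 1988; Thrampoulidis et al., 2015; with an auxiliary variable, Miolane and Montanari, 2021). Let $G,g,h$ have independent standard normal entries. Let $(v,u)$ and $b$ range over compact sets, and let $\Xi$ be continuous. Then
$$\mathbb P\Big(\min_{v,u}\max_b\{b^\top Gv+\Xi(v,u,b)\}\le t\Big)\le2\,\mathbb P\Big(\min_{v,u}\max_b\{\|v\|g^\top b+\|b\|h^\top v+\Xi(v,u,b)\}\le t\Big).$$

**Lemma B.4** (Silverstein and Bai, 1995). Suppose the empirical law of the bounded real numbers $D_1,\dots,D_n$ converges to the law of $D$. Let $\tilde Z$ be $n\times(p-2)$ with i.i.d. $\mathcal N(0,1/p)$ entries. Then the spectral law of $\lambda I+\tilde Z^\top\mathrm{diag}(D_i)\tilde Z$ converges in probability to a law $\sigma_D$. For $\operatorname{Im}z>0$, its Stieltjes transform is the unique $\tau$ in the upper half plane with
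$$z=\lambda+\gamma\,\mathbb E\frac D{1+\tau D}-\frac1\tau .$$

**Lemma B.5** (State evolution; Berthier et al., 2020). Let $f(s,y,z)$ be bounded and uniformly Lipschitz in $z$, with $\gamma\mathbb Ef(s,y,\rho g)^2=\rho^2$. Start from an independent $w^0\sim\mathcal N(0,\rho^2I)$, set $f(g^{-1})=0$, and iterate
$$g^t=Zw^t-f(g^{t-1}),\qquad w^{t+1}=Z^\top f(g^t)-\gamma\,\mathbb E[\partial_zf(s,y,\rho g)]\,w^t,$$
where $f$ acts coordinatewise. For fixed $t$, $\|w^t\|^2/p\to\rho^2$ in probability.

Consider an integrable function of $(s_i,y_i,g_i^t,g_i^{t+1})$ that is uniformly Lipschitz in its last two arguments. Its average over $i$ converges in probability to its expectation under the following law. The last two variables are centered Gaussian and independent of $(s,y)$, with variance $\rho^2$ and correlation $q_t$. Here $q_0=0$ and $q_{t+1}=F(q_t)$, with $F$ defined as in Section A.5.
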